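# The Smallest Performance Gap of a Fixed, Timer-Free Server Allocation Policy over All Request Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**—When servers have setup delays, the optimal allocation policy depends on the request rate. This paper determines how close to optimal one fixed policy can be at all rates. We use the Markovian model of Carlsson and Eager, in which a policy is a deterministic function of the numbers of requests, servers and setups in progress, takes one action per event, and has no timers. Let the mean service time be 1, fix a delay weight $\omega\ge1$, and let the mean setup delay $\Delta$ grow. The smallest worst-case performance ratio is $\Theta(\Delta)$ with one or two servers. It is $2\ln\Delta-\ln\ln\Delta+O(1)$ with any fixed cap of three or more servers, and it tends to 2 with no cap. Under a fixed cap, every threshold policy has ratio $\Omega(\Delta)$. Our policies do better by deallocating servers when the queue is long. They adapt very slowly, and we show that under a cap this is unavoidable.

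**Index Terms**—Dynamic server allocation, Setup delay, Performance gap, Unknown request rate, Lower bounds

## I. Introduction

A service that acquires and releases servers must balance their cost against request delay. If the request rate is known, the best balance can be computed from a semi-Markov decision model. A provider would prefer one rule that works whatever the rate turns out to be.

Carlsson and Eager [1] compared simple rules with the rate-dependent optimum in single, dual and unlimited server systems. For setup delays of up to four service times, the three cases behave alike: some fixed simple policy is within a factor of 2 of optimal across the rates examined, and the gap grows with the setup delay. For longer setups they suggest holding-on timers, wider separation of the allocation and deallocation thresholds, or both.

In this paper, we ask how small the gap can be made by *any* fixed policy of their decision model. Such a policy may be arbitrarily complicated and may depend on $\Delta$. It is deterministic, takes one action per event, and has no timer or other memory. For $\omega\ge1$ and $\Delta\to\infty$, the answer is as follows.

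| Server cap $c$ | Smallest worst-case ratio over all request rates |
|---|---|
| $c=1$ or $c=2$ | $\Theta(\Delta)$ |
| fixed $c\ge3$ | $2\ln\Delta-\ln\ln\Delta+O(1)$ |
| unlimited | $2+O(\Delta^{-1/2})$ |

First, we construct policies that attain these ratios. They move among modes of operation, and each mode ends when the queue reaches a high level. The levels are chosen so that modes suited to the actual rate last exponentially longer than the others.

Second, we prove matching lower bounds. These also show that, in a capped system, no choice of allocation and deallocation thresholds avoids a ratio linear in $\Delta$.

*Outline:* Sec. II reviews related work. Sec. III defines the model and states the results. Sec. IV presents the policies, and Sec. V proves the lower bounds. Sec. VI compares the results with simple policies, and Sec. VII concludes. The appendices analyze the two new policies.

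## II. Related Work

Much work on queues with setup delays analyzes a given policy, as in [2]. For deterministic setups, [3] gives a lower bound on waiting for policies that keep a limited number of spare servers. Maccio and Down [4] show that threshold policies are optimal for a broad class of objectives when the rate is known. The closest work is [1], whose model, objective and performance ratio we adopt. Its comparisons are numerical and concern particular policies.

Policies that do not know the demand commonly use timers [5], [6] or estimates built from past observations [7]. In speed scaling, where there is no setup delay, rules based on queue length are robust to errors in the assumed load [8]. Gamarnik et al. [9] prove lower bounds for dispatchers with limited memory. We know of no earlier determination of the minimax ratio for server allocation based on the current state alone.

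Two ideas are borrowed. Changing a small memory only on rare, highly informative observations comes from the finite-memory tests of Hellman and Cover [10]. Here the memory is the number of servers, which must be paid for and must also keep the queue stable. Identity (3) below is a form of the work decomposition law; see [11] for its use with setups.

## III. System Description and Metrics

### A. Model and Results

Requests arrive in a Poisson process of rate $\lambda$ and share one queue. Service times are exponential with mean 1, and setup delays are exponential with mean $\Delta$. There are $n$ requests, $m$ ready servers and $a$ setups in progress, with $m+a\le c\le\infty$. Write $s=\min(n,m)$ and $x=\lambda\Delta$.

An *event* is an arrival (rate $\lambda$), a departure (rate $s$) or a setup completion (rate $a/\Delta$). After each event, the policy observes $\langle n,m,a\rangle$ and takes one of the actions of [1, Sec. V]:

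- IA: start a setup.
- CA: cancel a setup.
- D: deallocate a server, which is allowed only when $a=0$.
- NC: change nothing.

A *policy* is a deterministic map from observations to allowed actions. The *state* $(n,m,a)$ is the triple after the action. We call $n$ its *level* and $m$ its *row*. The system starts in $\emptyset=(0,0,0)$, and the state space is not truncated.

The objective $J(\pi,\lambda)$ is the long-run expected average (upper limit) of $\omega n+m+a$. We assume $\omega\ge1$; the main comparisons in [1] use $\omega=1$. Define

$$J^*(\lambda)=\inf_\pi J(\pi,\lambda),\qquad \rho(\pi)=\sup_{0<\lambda<c}\frac{J(\pi,\lambda)}{J^*(\lambda)},\qquad \rho_c(\Delta)=\inf_\pi\rho(\pi).$$

Throughout, $c$ and $\omega$ are fixed and $\Delta$ is sufficiently large. The positive constants $C$ and $\gamma$ depend only on $c$ and $\omega$ and may change between lines.

**Theorem 1.** *As $\Delta\to\infty$:*

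1. *$\rho_c(\Delta)=\Theta(\Delta)$ for $c=1,2$.*
2. *$\rho_c(\Delta)=2\ln\Delta-\ln\ln\Delta+O(1)$ for $3\le c<\infty$.*
3. *$2-O(\Delta^{-1/2})\le\rho_\infty(\Delta)\le2+O(\Delta^{-1})$.*

*The upper bounds in parts 2 and 3 need only one setup in progress at a time.*

**Theorem 2.** *Let $c<\infty$ and $\rho(\pi)<\infty$. Let $K$ be the smallest $n$ such that $\pi$ deallocates on observing $\langle n,c,0\rangle$. Then*

$$\rho(\pi)\ge\gamma\Delta\min\{1,(\ln\Delta)/K\},$$

*where the minimum is 1 if $K=0$.*

By a *threshold policy* we mean one that deallocates when the number of requests is at or below a threshold, which may depend on $m$. Such a policy has $K=0$ or an infinite ratio, so its ratio is $\Omega(\Delta)$.

The cost rate has finite sublevel sets. A policy of finite cost is therefore absorbed almost surely into positive recurrent classes, and it suffices to bound $J^*$ from below using stationary distributions.

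If $\rho(\pi)<\infty$, then $J(\pi,\lambda)\to0$ as $\lambda\to0$, by Lemma 3 below. Every state other than $\emptyset$ costs at least 1, so $\emptyset$ is recurrent. The transition graph does not depend on $\lambda$. Hence the chain is irreducible and positive recurrent for all $\lambda<c$. We write $P$ and $E$ for stationary probabilities and expectations.

### B. Flow Balance Relations

Balance between adjacent levels gives

$$\lambda P(n=j)=E[s;\,n=j+1].\tag{1}$$

Since $s\le n$, the level is stochastically at least Poisson with mean $\lambda$. Summing (1) with weights 1 and $j+1$ gives

$$E[s]=\lambda,\qquad E[ns]=\lambda(E[n]+1).\tag{2}$$

For finite $c$, let $\delta=c-\lambda$, and let $I=c-s$ be the unused capacity. Then

$$E[I]=\delta,\qquad \delta E[n]=\lambda+E[nI].\tag{3}$$

Truncating the sum shows that $E[n]$ is finite whenever $E[nI]$ is.

**Lemma 1.** *Let $\ell\ge0$ be an integer. If D is never taken at $\langle n,k+1,0\rangle$ with $n>\ell$, then*

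$$E[a(n-\ell)^+;\,m=k]\le xP(m\le k).$$

*Proof.* For $j>\ell$, the set $\{m\le k,\ n\ge j\}$ is entered only by arrivals, and every completion in row $k$ leaves it. Thus $E[a;\,m=k,n\ge j]/\Delta\le\lambda P(m\le k,n=j-1)$. Sum over $j$. ∎

A *well* of height $h$ in row $k$ is a set $\{(n,k,0):n<h\}$ that can be left only by an arrival at level $h-1$. Let $L_k(\lambda)$ be the mean number of requests in an M/M/$k$ queue.

**Lemma 2.** *Let a well have state probabilities $p_n$. Let $\beta_j$ be the rate at which it is entered at levels at most $j$, and put $\beta=\beta_{h-1}$. Then*

$$p_n\le\frac1\lambda\sum_{j=n}^{h-1}\Big(\frac k\lambda\Big)^{j-n}\beta_j,\qquad p_0\ge\lambda^{-h}\beta,\qquad p_{k-1}\ge\Big(\frac k\lambda\Big)^{h-k}\frac\beta\lambda\quad(h\ge k).$$

*If $\lambda<k$, the conditional mean level in the well is at most $L_k(\lambda)$.*

*Proof.* With $p_h=0$, balance gives $\lambda p_n=\min(n+1,k)p_{n+1}+\beta_n$. Iteration gives the three bounds. The ratios $p_{n+1}/p_n$ are at most those of M/M/$k$, which gives the last claim. ∎

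### C. The Rate-Dependent Optimum

Let $G(x)=x(\omega+1+x)/(1+2x)$. This function is increasing and satisfies $G(x)\ge\min(1,x)$.

**Lemma 3.**

*(a) $J^*\ge(1+\omega)\lambda$ and $J^*\ge\omega\lambda+\min\{1,G(x)\}$. For finite $c$, also $J^*\ge\omega\lambda/\delta$.*

*(b) For integers $k$ with $\lambda<k\le c$, we have $J^*\le k+\omega L_k(\lambda)$ and $L_k(\lambda)\le\lambda+\lambda^2/(k(k-\lambda))$. For $\lambda\le1/2$, we have $J^*\le Cx$.*

*Proof.* (a) The first and third bounds follow from (2) and (3).

For the second, note that $\emptyset$ is the only state with $n=m=0$. Put $p=P(\emptyset)$ and $q=P(m=0,n\ge1)$. The set $\{m=0,n\ge1\}$ is entered at rate at least $\lambda p$ and is left only by completions, so

$$E[a;\,m=0]\ge xP(\emptyset).\tag{4}$$

The state that follows $\emptyset$ has $a\le1$, so $q\ge px/(1+x)$. With $w=p(1+2x)/(1+x)\le1$, we obtain

$$J\ge\omega\lambda+\omega q+(1-p-q)+xp\ge\omega\lambda+wG(x)+(1-w).$$

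(b) Keep $k$ servers allocated. By (2), all are busy with probability at most $\lambda/k$, which gives the bound on $L_k$. For the last claim, use one server that is deallocated when idle. Its cost is $\omega(\lambda/(1-\lambda)+x)+(x+\lambda)/(1+x)$ [1, Sec. IV-A]. ∎

## IV. Policies and Models

### A. Single and Dual Server

For $c\le2$, use the policy of [1] that maintains $m+a=\min(n,c)$. It is stable for $\lambda<c$. Lemma 1 gives $E[n;m=0]\le x$ and, when $c=2$, $E[n-1;m=1]\le x$. Also $P(m=1)\le\lambda$, and $I=0$ in row $c$.

Hence $E[nI]\le3x+\lambda$, and (3) gives

$$J\le(1+\omega)E[n]\le(1+\omega)(2+3\Delta)\lambda/\delta\le(4+6\Delta)J^*.$$

### B. Three or More Servers

We specify the remaining policies by labelling each observed pair $(n,m)$. They never have more than one setup in progress.

| Label | Action if $a=0$ | Action if $a=1$ |
|---|---|---|
| up | IA | NC |
| hold | NC | CA |
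| down | D | CA |

For $3\le c<\infty$, take a large even $K$. Put $\kappa=2+\ln(c\Delta)$ and $H=\lceil\kappa K\rceil$. The *capped policy* has the following labels.

| Row | down | up | hold |
|---|---|---|---|
| $0$ | never | $n\ge1$ | never |
| $1$ | $n=0$ | $n\ge H$ | otherwise |
| $2,\dots,c-1$ | $n\le K/2$ | $n\ge K-1$ | otherwise |
| $c$ | $n=K$ | never | otherwise |

Rows 0 and 1 run one server on demand until the queue reaches $H$. Row $c$ contains a well that keeps all servers until the queue reaches $K$. The first mode lasts longer at very low rates, and the second at higher rates.

A draining queue enters the well by losing a server at level $K$ and regaining it at level $K-1$. Row $c-1$ remembers that this is in progress. It must therefore differ from rows 0 and 1, which is why the construction needs three servers.

**Proposition 1.** *For $K$ sufficiently large given $\Delta$, the capped policy has ratio at most $2\ln\Delta-\ln\ln\Delta+C$.*

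The proof is in Appendix B.

### C. Unlimited Server

With no cap, we use one well in each of rows $2,\dots,F-1$, and a final mode that follows the load. The integer $F$ is large given $\Delta$, and $K$ is large given $F$.

Let $z<1<z'$ be the roots of $Fz^2-(\lambda+F+1/\Delta)z+\lambda=0$. This is the characteristic equation of [1, Sec. IV-B] with service rate $F$. Put

$$g_1=\ln(1+1/x),\qquad g_m=\ln(m/\lambda)\ \ (2\le m<F),\qquad g_F=\ln(1/z).$$

Let $x_1\in(0,1]$ solve $G(x_1)=1$. The changeover rates are $\lambda_1=x_1/\Delta$ and $\lambda_m=2m/3$ for $2\le m<F$. Define $\kappa_2=1$ and

$$\kappa_mg_m(\lambda_m)=\kappa_{m+1}g_{m+1}(\lambda_m),\qquad1\le m<F.\tag{5}$$

Then $\kappa_1>\dots>\kappa_F>0$ and $\kappa_1=O(\ln\Delta)$. Put $K_m=\lceil\kappa_mK\rceil$ and $H=K_1$. The *unlimited policy* has the following labels.

| Row $m$ | down | up | hold |
|---|---|---|---|
| $0$ | never | $n\ge1$ | never |
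| $1$ | $n=0$ | $n\ge H$ | otherwise |
| $2,\dots,F-1$ | $K_m\le n<H$ | $n\ge H$ | otherwise |
| $F$ | $K_F\le n<H$ | $3F/4<n<K_F$ or $n\ge H$ | otherwise |
| $m>F$ | $n\le3m/4$ | $n>3m/4$ | never |

The policy cycles through the final mode, the wells in decreasing order, and the on-demand mode. By (5), adjacent modes have the same exponential order of duration at the rate $\lambda_m$.

**Proposition 2.** *For suitable $F$ and $K$, the unlimited policy has ratio at most $2+C/\Delta$.*

The proof is in Appendix C.

## V. Optimal Fixed Policies

We now prove the lower bounds. Throughout this section, $\rho(\pi)<\infty$.

### A. Any Finite Number of Servers

Call a state *full* if $m=c$. Stability for $\lambda>c-1$ makes full states reachable. Since $\emptyset$ is recurrent, the level $K$ of Theorem 2 exists. The full states below level $K$ form a well $W$, which is empty if $K=0$. Write

$$u=P(m<c),\qquad u_j=P(m<c,\ n=j),\qquad q_j=P((j,c,0)).$$

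Then $q_K=0$ and $u\le E[I]=\delta$. By (3) and Lemma 3(b),

$$\frac J{J^*}\ge\frac{E[nI]}{\lambda+C\delta}.\tag{6}$$

**Lemma 4.** *Let $0<\delta\le1/2$ and $\theta=(c-1)/(c-1/2)$. Any stationary distribution of a policy with $K<\infty$ satisfies*

$$u_j\le(2u/\Delta)\,\theta^{(K-j)^+},\tag{7}$$

$$E[nI]\ge u\Delta/5,\tag{8}$$

$$E[I;\,m<c]\ge\delta\big(1-C/\Delta-C(c/\lambda)^K/\Delta^2\big).\tag{9}$$

*Proof.* The full states are entered, and hence left, at a rate $\psi\le u/\Delta$. Balance for $\{m<c,\ n\le j\}$ gives

$$\lambda u_j\le(c-1)u_{j+1}+\psi\mathbf 1\{j\ge K\}.$$

Maximizing over $j$ gives $u_j\le2\psi$. For $j<K$ the same inequality gives $u_j\le\theta u_{j+1}$. This proves (7).

Given $m<c$, each level thus has probability at most $2/\Delta$. The conditional mean level is therefore at least $\Delta/4-1/2$. Since $I\ge1$ when $m<c$, (8) follows.

For (9), the entry rates of $W$ satisfy $\beta_j\le\sum_{i\le j}u_i/\Delta\le Cu\theta^{K-j}/\Delta^2$. Lemma 2 gives $q_j\le Cu(c/\lambda)^K/\Delta^2$ for $j<K$.

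For $K<j<c$, a departure from $(j,c,0)$ either reaches $(j-1,c,0)$ or leaves the full states. Thus $q_j\le2cq_{j-1}+\psi$, and induction from $q_K=0$ gives $q_j\le Cu/\Delta$. Finally, use $u\le\delta$ and

$$\delta=E[I;m<c]+\sum_{j<c}(c-j)q_j.\qquad∎$$

*Proof of Theorem 2.* Take $\lambda=\max\{c-1/2,\ c\Delta^{-1/K}\}$, or $\lambda=c-1/2$ if $K=0$. Then $(c/\lambda)^K\le\Delta$ and $\delta\ge\gamma\min\{1,(\ln\Delta)/K\}$. By (9), $u\ge\delta/(2c)$. Now (6) and (8) give $J/J^*\ge\gamma\delta\Delta$. ∎

For $c=1$, returning to $\emptyset$ requires $K=0$. Thus $\rho_1=\Omega(\Delta)$.

*Proof of the lower bound in Theorem 1(2).* If $K<\ln^2\Delta$, Theorem 2 gives a ratio of at least $\gamma\Delta/\ln\Delta$, which suffices. Otherwise put

$$t=2\ln\Delta-\ln\ln\Delta,\qquad\lambda=ce^{-t/K}.$$

Then $\delta\le C/\ln\Delta$, $K\delta/\lambda\ge t$ and $(c/\lambda)^K=\Delta^2/\ln\Delta$. By (7) and (9),

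$$E[nI]\ge KE[I;m<c]-c\sum_{j<K}(K-j)u_j\ge K\delta\,(1-C/\ln\Delta).$$

Equation (6) gives $J/J^*\ge t(1-C/\ln\Delta)\ge t-2C$. ∎

### B. Dual Server

Let $c=2$. We show that the well is either too easy to enter at a low rate or too hard to enter at a high rate. By Theorem 2, we may assume $K\ge100$.

Let $d=\lfloor K/30\rfloor$, and let $\mathcal K$ be the set of levels $k$ at which D is taken at $\langle k,2,0\rangle$. A *shortcut* is a path of transitions that

- starts at $(k,1,0)$ for some $k\in\mathcal K$,
- ends at $(j,1,1)$ for some $j<K$, and
- uses only non-full states with levels in $[K-d,K+d]$.

*1) A shortcut exists.* Take $\lambda=\Delta^{-2}$. Every transition has rate at least $\lambda$, and every state has total rate at most 3. A transition from $\sigma$ to $\sigma'$ therefore implies $P(\sigma')\ge(\lambda/3)P(\sigma)$.

In row 0, the next event is an arrival with probability at least $1/(3\Delta)$, whatever the policy does. Level $k$ is thus reached from below at rate at least $\lambda(3\Delta)^{-k}P(\emptyset)$. Since $(k,2,0)$ is not a state, (1) gives

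$$P((k,1,0))+P((k,1,1))\ge\lambda(3\Delta)^{-k}P(\emptyset).$$

A completion takes $(k,1,1)$ to $(k,1,0)$. Hence $P((k,1,0))\ge(\lambda/4)^2(3\Delta)^{-(K+d)}P(\emptyset)$.

There are at most five non-full states per level, so a shortest shortcut has at most $10d+4$ transitions. One more transition enters $W$. By Lemma 2, for $\Delta\ge4^{10}$,

$$\frac{q_0}{P(\emptyset)}\ge\lambda^{-K}(\lambda/4)^{10d+7}(3\Delta)^{-(K+d)}\ge\Delta^{0.9K-22.1d-14.7}\ge1.$$

Thus $P(\emptyset)\le1/2$ and $J\ge1/2$, whereas $J^*\le Cx=C/\Delta$.

*2) No shortcut exists.* Take $\lambda=2^{30/31}$. Each entry to $W$ ends a stay among the non-full states that began at $(k,1,0)$ with $k\in\mathcal K$. That stay is not a shortcut. It therefore includes a descent from level $y$ to level $y-d$, with $y=K+d$ or $y=K$.

While $m<2$, the process $\lambda^{-n}$ is a supermartingale. A departure from level $y$ thus begins such a descent with probability at most $\lambda^{1-d}$. By (7), the entry rate of $W$ satisfies

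$$\beta\le(u_K+u_{K+d})\lambda^{1-d}\le C\lambda^{-K/30}/\Delta.$$

Since $2/\lambda=\lambda^{1/30}$, Lemma 2 gives $q_0,q_1\le C/\Delta$. Here $\delta$ is a positive constant and $\delta\le2u+2q_0+q_1$, so $u\ge\delta/4$. Equations (6) and (8) give $J/J^*\ge\gamma\Delta$.

In both cases $\rho(\pi)\ge\gamma\Delta$. Together with Sec. IV-A, this proves Theorem 1(1). ∎

### C. Unlimited Server

Consider an arrival at $\emptyset$ followed by no further arrivals. It cannot lead, with positive probability, to a state from which only another arrival permits a return to $\emptyset$. Such an episode would last a mean time of at least $1/\lambda$, contradicting $P(\emptyset)\to1$ as $\lambda\to0$.

The state $(1,0,0)$ is of this kind. So is every state with $n=0$ and $m\ge1$, since a completion adds one server and the next action removes at most one.

Consequently the policy takes IA at $\langle1,0,0\rangle$. At $\langle1,1,0\rangle$ it cannot take D. Nor can it take IA, since a departure would then give $\langle0,1,1\rangle$, where D is not allowed. It therefore takes NC at $\langle1,1,0\rangle$ and D at $\langle0,1,0\rangle$.

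The only possible states that cost less than 2 are now $\emptyset$ and $(0,1,0)$. An arrival followed by a departure takes the latter to the former, so $P((0,1,0))\le(1+\lambda)P(\emptyset)$. By (4), $P(\emptyset)\le J/x$. Hence

$$J\ge2-2(2+\lambda)J/x.$$

At $\lambda=\Delta^{-1/2}$ this gives $J\ge2-C\Delta^{-1/2}$, while $J^*\le1+\omega\lambda/(1-\lambda)$. This proves the lower bound in Theorem 1(3). ∎

## VI. Performance Comparisons

*Simple policies.* With one or two servers, the deallocate-when-idle policies of [1] already have the best possible order of worst-case ratio. With a fixed cap of three or more, leaving the threshold class reduces the ratio from $\Omega(\Delta)$ to about $2\ln\Delta$.

For the reactive unlimited server policy, the product form in [1] shows that the probabilities $p_i$ of $i$ waiting requests satisfy $x/(x+i)\le p_i/p_{i-1}\le1$. At $\lambda=1$ there are thus $\Omega(\sqrt\Delta)$ waiting requests on average, while $J^*=O(1)$. Proposition 2 reduces this unbounded ratio to $2+o(1)$.

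*Speed of adaptation.* Let $c<\infty$, and suppose that the rate falls to $1/2$ while the state is $(0,c,0)$. The first deallocation occurs when the queue reaches $K$, which takes mean time at least $2^K$ if $K\ge1$. By Theorem 2, if this time is bounded by a fixed polynomial in $\Delta$, the ratio is $\Omega(\Delta)$. A ratio of $O(\ln\Delta)$ forces a time of $2^{\Omega(\Delta)}$.

*Scope.* The lower bounds do not apply to policies with timers. For $c=1$, the formulas of [1] and Lemma 3 give a bounded ratio for a deterministic holding-on time equal to $\Delta$. The proofs in Sec. V-A remain valid if several actions are allowed per event, whereas those in Secs. V-B and V-C use the one-action rule. All results are asymptotic and give no numerical guarantee for the range $\Delta\le4$ studied in [1].

## VII. Conclusions

We have determined the smallest worst-case gap of a fixed policy in the decision model of [1], for $\omega\ge1$ and long setup delays. The gap is linear with one or two servers, logarithmic under any larger fixed cap, and asymptotically 2 with no cap. Cases that look alike for short setups therefore separate for long ones.

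For capped systems, the results also distinguish the two remedies suggested in [1]. No separation of thresholds gives a sublinear gap across all rates. Other timer-free policies of the model can do so only by holding unneeded servers for a superpolynomial time. A provider who wants both a small gap and prompt adaptation needs something more, such as a timer or a rate estimate.

## Appendix

### A. Estimates Common to Both Policies

Fix $\Delta$ and $F$, let $K\to\infty$, and put $N=K(\lambda+1/\lambda)$. We use the following terms, each uniformly over the range of $\lambda$ under discussion.

- $X\lesssim Y$ means $X\le N^AY$ for some $A$ independent of $K$ and $\lambda$.
- $X$ is *polynomial* if $X\lesssim1$.
- $X$ is *negligible* if, for every $A$, $X\le N^{-A}$ for all sufficiently large $K$.

We also use two standard facts. First, a walk with up rate $\lambda$ and constant down rate at least 1 leaves an interval of $h$ levels in mean time $O(h^2)$, uniformly in the rates.

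Second, we use the Foster–Lyapunov criteria [12] for an irreducible non-explosive chain with generator $Q$ and a function $V\ge0$. If $QV$ is bounded above by a negative constant outside a finite set, the chain is positive recurrent. If the chain is positive recurrent and $QV\le b-f$ with $f\ge0$, then $E[f]\le b$.

Let $\varphi_k=P(m=k-1,a=1)/\Delta$. This is the rate of completions in row $k-1$. By balance it is also the rate of D actions taken on observing row $k$.

In both policies, row 0 is entered only at $\emptyset$. Row 1 has no state at level 0, is entered from row 2 only below level $H$, and has $a=1$ exactly at levels $n\ge H$.

**Lemma 5.** *Put $r=x/(1+x)$. Under either policy:*

*(a) $P(n=j,m=0)=r^jP(\emptyset)$. If $\lambda<1$, then $E[n]\le(xP(m=0)+\lambda)/(1-\lambda)$.*

*(b) $P(m\le1)\lesssim r^{-H}\varphi_2$.*

*(c) If $\lambda\le1/2$, then $\varphi_2\lesssim r^H$.*

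*(d) Let $k=1$ for the unlimited policy and $k=c-2$ for the capped policy. If $\lambda\ge k+1/3$, then $P(m\le k)\lesssim\varphi_{k+1}$.*

Positive recurrence and finiteness of $E[n]$ are checked, without this lemma, at the start of Appendices B and C.

*Proof.* (a) The geometric law follows from balance in row 0, and gives $E[n;m=0]=xP(m=0)$. Now use $n\le n\mathbf 1\{m=0\}+ns$ and (2).

(b) A completion takes $(H,0,1)$ to $(H,1,1)$, so $r^HP(\emptyset)\lesssim\varphi_2$. This bounds row 0. The states of row 1 with $a=1$ have probability $\Delta\varphi_2$. The rest of row 1 is left within mean time $O(H^2)$, into $\emptyset$ or $(H,1,1)$. Its probability is thus $\lesssim P(\emptyset)+\varphi_2$.

(c) Let $w_j=P(m=1,n=j)$. Apply balance to $\{m\le1,n\le j\}$ if $j<H$, and to $\{m\le1,n>j\}$ otherwise. Both give $w_{j+1}\le\lambda(w_j+r^j)$. Since $w_0=0$ and $\lambda\le r$, we get $w_j\le jr^j$. Sum over $j\ge H$.

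(d) Let $v_j=P(m\le k,n=j)$. Balance gives $\lambda v_j\le kv_{j+1}+\varphi_{k+1}$, so $v_j\le3\varphi_{k+1}$. Hence $P(m\le k,n\le H)\lesssim\varphi_{k+1}$. Every D in rows $1,\dots,k$ follows an event in this set, so $\varphi_i\lesssim\varphi_{k+1}$ for $i\le k$. The states above level $H$ have $a=1$, and their total probability is at most $\Delta(\varphi_1+\dots+\varphi_{k+1})$. ∎

### B. Three or More Servers: Proof of Proposition 1

From row $c$, the chain can reach level $K$ and deallocate. From rows $1,\dots,c-1$, departures lead to $\emptyset$. So the chain is irreducible.

The function $n+\Delta(\lambda+1)(c-m)$ has drift at most $-\min(1,\delta)$ above level $H+1$, which gives positive recurrence. Lemma 1 with $\ell=H$ gives

$$E[n;\,m\le k]\le(H+cx)P(m\le k),\qquad k<c.\tag{10}$$

In particular, $E[n]<\infty$ by (3).

Call rows $2,\dots,c-1$ the *middle rows*. Their states have level at least $K/2-c$, because every observation in these rows at a level at most $K/2$ causes a D.

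Let $\beta$ be the entry rate of the well $W$. A deallocation at level $K$ is followed by a departure and then a completion with probability at least $\gamma/\Delta$. Thus

$$\gamma\varphi_c/\Delta\le\beta\le\varphi_c.\tag{11}$$

*1) Rates $c-1/2\le\lambda<c$.* We use the notation of Lemma 4. By (7), $\varphi_{c-1}\le2c\sum_{j\le K/2+1}u_j$ is negligible. By Lemma 5(d) and (10), so are $P(m\le c-2)$ and $E[n;m\le c-2]$.

Put $v=P(m=c-1,a=1)=\Delta\varphi_c$. The other states of row $c-1$ have level at most $K$, so by (7) their probability is at most $Cu/\Delta$. Hence $u\le(1+C/\Delta)v$, up to a negligible term.

Let $t=K\ln(c/\lambda)$. By (11) and Lemma 2, $q_{c-1}\ge ve^t/B$ with $B=C\Delta^2$. Therefore

$$\delta\ge u+q_{c-1}\ge v(1+e^t/B).$$

In row $c-1$ we have $I=1$, and Lemma 1 with $\ell=K$ gives $E[n;m=c-1]\le(K+x)u$. In row $c$ we have $nI\le cI$. Also $K\delta/\lambda\le te^{t/K}$. Combining these with (3) and $J^*\ge\omega\lambda/\delta$ gives

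$$\frac J{J^*}\le C+\Big(1+\frac C\Delta\Big)\Big(1+\frac xK\Big)\frac{te^{t/K}}{1+e^t/B}.$$

As $K\to\infty$, the supremum over $t\ge0$ of the last fraction tends to $\sup_t t/(1+e^t/B)$.

This is at most $t_0=\ln B-\ln\ln B$. Indeed, for $t=t_0+y$ with $y\ge0$, we have $t_0e^t/B=t_0e^y/\ln B\ge e^y/2\ge y$. The ratio is thus at most $2\ln\Delta-\ln\ln\Delta+C$.

*2) Rates $\lambda\le c-1/2$.* By (11) and Lemma 2,

$$\varphi_c\lesssim(\lambda/c)^K,\qquad q_0\lesssim(c/\lambda)^K\varphi_c.\tag{12}$$

A completion into row $k\ge2$ occurs at a level at least $K-1$. It is immediately followed by $c-k$ further completions with probability $\gtrsim1$. So $\varphi_k\lesssim\varphi_c$ for $2\le k\le c$.

The middle states with $a=1$ therefore have probability $\lesssim\varphi_c$, and the rate of IA and D actions in the middle rows is also $\lesssim\varphi_c$. From a middle state with $a=0$, one of these actions occurs within mean time $O(K^2)$. Hence the middle rows have probability $\lesssim\varphi_c$, which is negligible.

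*Case $x\ge2$.* By Lemma 5(b) and (12),

$$P(m\le1)\lesssim\exp\big(K[\kappa/x+\ln(\lambda/c)]\big).$$

The bracket is convex in $\ln\lambda$. For large $\Delta$ it is negative at $\lambda=2/\Delta$ and at $\lambda=c-1/2$. So $P(m<c)$ is negligible, and by (10) so is $E[n;m<c]$. Equation (3) gives $E[n]\le C$. Thus $J\le C\le CJ^*$.

*Case $1/e\le x\le2$.* Lemma 5(a) gives $E[n]\le4x$. So $J\le8\omega+c$, while $J^*\ge1/e$.

*Case $x\le1/e$.* After a D at level $K$, two departures follow with probability at least $\gamma$. With probability at least $3/4$, the chain then reaches row 1 before returning to level $K-1$. Thus $\varphi_c\lesssim\varphi_2$. Lemma 5(c), (12) and the choice of $\kappa$ give

$$q_0\lesssim(c/\lambda)^Kr^H\le(c\Delta x^{\kappa-1})^K\le x^K,$$

which is negligible. The only states at level 0 are $\emptyset$ and $(0,c,0)$. So $J\le(\omega+c)E[n]+cq_0\le Cx\le CJ^*$. ∎

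### C. Unlimited Server: Proof of Proposition 2

*1) Structure and moments.* Partition the states into the following sets.

- $W_1$ consists of rows 0 and 1.
- $W_m$, for $2\le m<F$, is the well of height $K_m$ in row $m$.
- $W_F$ consists of row $F$ up to level $K_F$, together with all rows above $F$.
- $T$ consists of the remaining states of rows $2,\dots,F$.

The set $T$ is entered only from row 1, at a level at least $H$. Once the level falls below $H$, the setup is cancelled, and each further observation below $H$ causes a D. Levels in $T$ therefore stay above $H-F-1>K_2$, and $T$ is left only to row 1 or row $F+1$.

The set $W_F$ is left only by an arrival at $(K_F,F,0)$, which leads into $W_{F-1}$. Each well $W_m$ is left into $W_{m-1}$. The chain is irreducible, and $W_2,\dots,W_F$ have a common entry rate, which we call $\varphi$.

Let $m_0=F+\lceil2\lambda\rceil$ and

$$V=n+2m+(2+\Delta(\lambda+1))(m_0-m)^+.$$

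Outside the box $\{m\le2m_0,\ n\le H+m_0+1\}$, one of the following holds.

- $m<m_0$. A setup is in progress and the next event causes no D, so $QV\le-1$.
- $m,n\ge m_0$. The next event can cause a D only if $m>m_0$, so $QV\le\lambda+1-s\le-(\lambda+s+1)/3$.
- $n<m_0$ and $m>2m_0$. Every event causes a D, so $QV=-\lambda-3s$.

Thus $QV\le-\varepsilon(\lambda+s+1)$ outside the box, with $1/\varepsilon$ polynomial, and the chain is positive recurrent.

The total event rate is at most $\lambda+s+1$, and the jumps of $V$ are polynomial. Expanding the cube gives $QV^3\le b-\varepsilon V^2$ with $b$ polynomial. So $E[V^2]$ is polynomial. By the Cauchy–Schwarz inequality, **any set of negligible probability contributes negligible cost**.

*2) Probabilities of the modes.* Put $f_m=\kappa_mg_m$. An entry to $T$ is immediately followed by $F-1$ completions with probability $\gtrsim1$. From any state of $T$, the set is left within $2F$ events with probability $\gtrsim1$. Hence

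$$\varphi\le\varphi_2\lesssim\varphi,\qquad P(T)\lesssim\varphi.$$

Lemmas 2 and 5 now give, for $1\le m<F$,

$$P(W_m)\lesssim\begin{cases}\varphi e^{Kf_m},&\lambda\le\max(m,4/3),\\ \varphi,&\lambda\ge\max(m,4/3).\end{cases}\tag{13}$$

They also give

$$\varphi\lesssim e^{-Kf_m}\tag{14}$$

for $m=1$ when $\lambda\le1/2$, and for $2\le m<F$ when $\lambda\le m$.

For the final mode, let $p=P((F-1,F,1))$. Row $F$ is entered from above only below level $F-1$. So each exit from $W_F$ requires a climb from level $F$ to level $K_F$ with no completion and no return to level $F-1$.

With $j=K_F-F+1$, the gambler's ruin recurrence shows that this climb has probability

$$\frac{z^{-1}-(z')^{-1}}{z^{-j}-(z')^{-j}}\in\big[(1-z)z^{j-1},\ z^{j-1}\big].$$

After the climb, the next event is an exit with probability $\lambda/(\lambda+F)$.

The relations $zz'=\lambda/F$, $(1-z)(z'-1)=1/(F\Delta)$ and $z'\le1+(\lambda+1/\Delta)/F$ show that $1/z$ is polynomial and $1-z\ge1/(1+x)$. Therefore

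$$pz^{K_F}\lesssim\varphi\lesssim pz^{K_F}.\tag{15}$$

In particular, (14) holds for $m=F$ at all rates.

Moreover, $\varphi$ is negligible at all rates. For $\lambda\le1$, use $z\le\lambda/F$. For $\lambda\ge1$, Poisson domination gives $p\lesssim e^{-\lambda}$, so $\varphi\lesssim\exp(-\lambda-K_F/(1+x))$. Thus $P(T)$ is always negligible.

*3) Which modes matter.* For $1\le m<F$, the difference $f_m-f_{m+1}$ is positive on $(0,\lambda_m)$ and negative on $(\lambda_m,\max(m,4/3)]$.

For $m=1$, this holds because the difference is strictly convex in $\ln\lambda$, vanishes at $\lambda_1$, and is negative at $4/3$.

For $m\ge2$, $g_m$ is decreasing, and $g_{m+1}-g_m$ is positive and nondecreasing. (For $m=F-1$, use $g_F=\ln(F/\lambda)+\ln z'$ and the fact that $z'$ increases with $\lambda$.) So $g_m/g_{m+1}$ is strictly decreasing on $(0,m]$, and (5) gives the claim.

As $\lambda\to0$, the difference is $(\kappa_m-\kappa_{m+1})\ln(1/\lambda)$ plus a bounded term. Put $\eta=\Delta^{-2}$. By (13) and (14):

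- For $1\le m<F$, $P(W_m)$ is negligible when $\lambda\ge\lambda_m+\eta$.
- For $2\le m<F$, $P(W_m)$ is negligible when $\lambda\le\lambda_{m-1}-\eta$.

The second statement also holds for $m=F$, as we now show. Let $\lambda\le\lambda_{F-1}-\eta$. By (14) and (15), $p$ is negligible.

The lower states of row $F$ reach $(F-1,F,1)$ by fewer than $F$ arrivals, so each has probability $\lesssim p$. For $F-1\le j<K_F$, balance gives $FP(m=F,n=j+1)\le\lambda P(m=F,n=j)$, so these levels have probability at most $p$. Hence $P(m=F)$ is negligible.

In rows above $F$, the function $n+2m$ has drift at most $-\min(1,\lambda)$. If $n+1\le3m/4$, this is because every event causes a D. Otherwise $s\ge3F/4-1$, while $\lambda\le2F/3$. Bounding the mean stay above row $F$ by this drift gives

$$P(m>F)\le\frac{E[n+2F+2;\ m=F]}{\Delta\min(1,\lambda)},$$

which is negligible by step 1.

Since $J^*\ge\lambda$, negligible costs change the ratio by $o(1)$ as $K\to\infty$. We omit them below.

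*4) Rates $\lambda\le\lambda_1+\eta$.* Only $W_1$ and $W_2$ matter. By (2), $P(m=1)\le\lambda$. Lemma 5(a) then gives

$$J\le P(m=0)\Big(\frac{\omega x}{1-\lambda}+r\Big)+2P(W_2)+C\lambda.$$

For $x\le x_1$, we have $\omega x+r\le2G(x)$. After dividing by $x$ and clearing the denominator $1+2x$, it suffices that $2(\omega-1)x\le\omega$. This holds because $(\omega-1)x_1=1-x_1^2\le\min(1,\omega-1)$.

If $\lambda\le\lambda_1-\eta$, then $P(W_2)$ is negligible and $J^*\ge G(x)\ge x$. Thus $J\le(2+C/\Delta)J^*$.

Otherwise $|x-x_1|\le1/\Delta$. Then $J\le2+C/\Delta$ and $J^*\ge1-C/\Delta$, which gives the same bound.

*5) Rates $\lambda_1+\eta\le\lambda\le\lambda_{F-1}-\eta$.* Only the wells $W_m$ with $\lambda_{m-1}-\eta\le\lambda\le\lambda_m+\eta$ matter. By Lemma 2, the conditional cost in $W_m$ is at most $m+\omega L_m(\lambda)$.

For $m=2$, we have $\lambda\le\sqrt2$ and $L_2=4\lambda/(4-\lambda^2)\le2\lambda$. The cost is at most $2(1+\omega\lambda)\le2J^*$.

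For $m\ge3$, we have $m\le(9/4+C\eta)\lambda$, and Lemma 3(b) gives $L_m\le(5/3+C\eta)\lambda$. Since $\omega\ge1$, the cost is at most $2(1+\omega)\lambda\le2J^*$.

*6) Rates $\lambda\ge\lambda_{F-1}-\eta$.* Put $M=1.05\lambda$. The part of $\{m<M\}$ outside $W_F$ has negligible probability, because $W_{F-1}$ matters only when $M<F-1$.

Let $F\le k<M$. A deallocation in row $k+1$ follows an event at a level at most $0.8\lambda$, where the event rate is at most $2\lambda$. Poisson domination and the Chernoff bound give $P(n\le0.8\lambda)\le e^{-\lambda/50}$. Hence

$$P(m=k,a=1)=\Delta\varphi_{k+1}\le2xe^{-\lambda/50}.$$

A state of these rows with $a=0$ has level at most $0.8\lambda$, or lies in $T$, or is $(K_F,F,0)$, whose probability is $\varphi/\lambda$. Up to negligible terms, therefore, $P(m<M)\le(2xM+1)e^{-\lambda/50}$.

Apply Lemma 1 with $\ell=\lceil\lambda\rceil$ to each of these rows. Up to negligible terms, $E[n;m<M]\le C\Delta^2\lambda^4e^{-\lambda/50}$. For $F$ large given $\Delta$, and then $K$ large, we obtain $E[n;m<M]\le1$.

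By (2), $E[(n-\lambda)(s-\lambda)]=\lambda$. The product is at least $0.05\lambda(n-M)^+$ when $m\ge M$, and at least $-\lambda n$ otherwise. So $E[(n-M)^+;m\ge M]\le40$, and

$$E[n]\le1.05\lambda+41.$$

It remains to bound $E[m]$. In a state with $m=k>F$ and $n+1\le3k/4$, an arrival causes a D. These states have probability at most $\varphi_k/\lambda\le P(m=k-1)/x$. In all other states, $m\le F+4(n+1)/3$. Thus

$$E[m]\le F+\tfrac43(E[n]+1)+(E[m]+1)/x.$$

Since $F\le1.5\lambda+2$, we get $J\le(2.9+1.05\omega+o(1))\lambda$ as $F\to\infty$, uniformly in this range. For $\omega\ge1$ and $F$ large, this is less than $2(1+\omega)\lambda\le2J^*$.

Steps 4–6 cover all rates. This proves Proposition 2 and completes the proof of Theorem 1. ∎
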